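# The Price of Global Optimality in Crowdsourcing Quality Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Given noisy worker ratings, how hard is it to find the item labels and worker error rates that are jointly most likely? Das Sarma, Parameswaran and Widom solved this problem efficiently for yes/no tasks with identical workers, and left efficient algorithms for richer models open.

We determine its complexity for $K$ worker classes, $R$ ratings and $m$ responses per item. Let $D=KR^2$ and $B=\binom{m+KR}{m}$. The optimum lies in a list of $B^{O(D)}$ candidates. We prove two matching lower bounds, for all $m\ge5$ and all large $KR$. Unconditionally, every data-independent list needs $B^{\Omega(D)}$ candidates. In addition, Multicolored Clique with $\Omega(D)$ colors and $B^{\Omega(1)}$ vertices per color reduces to the problem. Both bounds hold when all workers are right at least half the time.

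Under the Satisfiability Hypothesis, filtering with $w$ individual workers therefore takes time $2^{w^{2-o(1)}}$. In contrast, we show that the marginal likelihood climbed by EM can be globally maximized to high precision in time $2^{O(w\log w)}$, which is also nearly optimal.

## 1 Introduction

A requester who buys labels from a crowd knows neither the correct answers nor how reliable the workers are. The two are usually estimated together by Expectation-Maximization (EM), which may stop at a local optimum. Das Sarma, Parameswaran and Widom [6] asked for the global optimum. They put items with equal responses into one bucket, pruned the mappings from buckets to labels by a dominance order, and searched the rest.

Suppose, for example, that a shop shows each of its product reviews to $m$ workers and asks whether the review is fake. If the workers are interchangeable, only $m+2$ mappings survive the pruning, one for each threshold on the vote count. Now let each of $w$ workers have their own error rates. The optimum becomes a weighted vote, and there are $2^{O(w^2)}$ of those. Since the model has only $2w$ parameters, one might hope that better pruning, or another algorithm altogether, brings the cost near $2^w$. We show that no pruning does so, and that such an algorithm would give a drastically faster algorithm for 3-SAT.

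Our lower bounds rest on two ideas. First, a large mass of nearly unanimous items fixes the error rates almost exactly. The remaining items are near-ties, and breaking the ties optimally amounts to orienting the edges of a graph. Second, a shared group of responses with finely tuned probabilities acts as a ruler. By choosing responses from the ruler, a tied item can carry any one of $B^{\Omega(1)}$ costs. This lets each of $\Omega(D)$ parameters encode $\Omega(\log B)$ bits of a hard problem.

We make the following contributions.

- We give matching upper and lower bounds in $K$, $R$ and $m$ simultaneously (Theorem 2.1).
- For rating with identical workers, the main model of [6], we prove NP-hardness with three responses per item. We also show that dominance pruning can discard every optimum (Section 4.4).
- We show that summing out the labels makes global optimization much cheaper (Section 5).

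Table 1 lists three consequences.

| Setting | Achievable | Excluded for every $\varepsilon>0$ |
|---|---|---|
| Filtering, $w$ individual workers | $2^{O(w^2)}$ | $2^{O(w^{2-\varepsilon})}$ |
| Rating, identical workers, fixed $m\ge5$ | $2^{O(R^2\log R)}$ | $2^{O(R^{2-\varepsilon})}$ |
| Filtering, $w$ individual workers, marginal likelihood | $2^{O(w\log w)}$ | $2^{O(w^{1-\varepsilon})}$ |

*Table 1: Running times, up to a polynomial in the number of items. The last column assumes the Satisfiability Hypothesis.*

### 1.1 Related Literature

**EM and statistical guarantees.** The worker model is due to Dawid and Skene [7]. A hard-assignment version of their algorithm has local convergence guarantees [20]. Gao and Zhou [10] and Zhang et al. [23] bound the estimation error on data drawn from the model, and Shah and Zhou [19] give obstacles to convex formulations. These results do not determine the cost of maximizing the likelihood of a given data set.

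**Exact algorithms.** The paper [6] proves its pruning correct for filtering with identical workers. It asserts the same for rating and describes an extension to worker classes. Our upper bound applies a classical fact: optimal partitions for objectives of this kind are cut out by hyperplanes [3, 12, 15]. We claim no novelty for that technique.

**Hardness of clustering.** Our objective is a form of entropy clustering, which is APX-hard [5]. Orientation problems that reward concentrated loads appear in [4]. The closest results are the clique reductions of Bai, Fomin and Xu [2] for Euclidean $k$-means, which match the $n^{O(kd)}$ algorithm, and of Froese et al. [9] for zonotopes. In those problems a single coordinate may hold a large number. Our items contain only $m$ responses, and with individual workers they are 0/1 vectors. The ruler overcomes this restriction. It is in the spirit of earlier encodings of large numbers by small matrices [11, 13].

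**Complexity assumptions.** A refutation of the Exponential Time Hypothesis has been announced [16], and we do not use that hypothesis. We state our reduction explicitly and draw consequences from the weaker Satisfiability Hypothesis of Stearns and Hunt [21]; see [14].

**Summary.** To our knowledge, these are the first matching bounds for exact joint estimation in the Dawid–Skene model, and the first separation of its complexity from that of the marginal likelihood.

## 2 Preliminaries

**Items and Responses.** There are $n$ items, $K$ worker classes and $R\ge2$ ratings. A *vote* $a=(k,r)$ records that a worker of class $k$ gave rating $r$. The response set $M(I)$ of item $I$ is a multiset of at most $m$ votes. We call such a multiset a *bucket*.

Workers are *identical* if $K=1$. They are *individual* if no item has two votes from one class, and we then write $w=K$.

| Symbol | Meaning |
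|---|---|
| $n,\ m$ | Number of items, responses per item |
| $K,\ R$ | Number of worker classes, ratings |
| $D=KR^2$ | Number of response probabilities |
| $B=\binom{m+KR}{m}$ | Number of buckets; note that $B\ge m+KR$ |

*Table 2: Notation.*

**Mapping and Likelihood.** A *mapping* $f$ gives each item a *label* in $\{1,\dots,R\}$. Let $p_y(k,r)$ be the probability that a worker of class $k$ gives rating $r$ to an item with label $y$. Then
$$\Pr(M\mid f,p)=\prod_I\prod_{a\in M(I)}p_{f(I)}(a).$$

**Problem 2.1 (Maximum Likelihood Problem [6]).** Given $M$, find $f$ and $p$ maximizing $\Pr(M\mid f,p)$.

Given $f$, *column* $(y,k)$ is the vector $c=(c_1,\dots,c_R)$ that counts the ratings given by class $k$ to items labeled $y$. Write $|c|=\sum_r c_r$. The best $p$ for $f$, denoted $\mathrm{Params}(f)$, has $p_y(k,r)=c_r/|c|$. The resulting log-likelihood is
$$L(f)=\sum_{\text{columns }c}\varphi(c),\qquad \varphi(c)=\sum_r c_r\ln\frac{c_r}{|c|}.$$

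If $f$ is optimal, every item has a label that maximizes its probability under $\mathrm{Params}(f)$. Renaming the labels leaves $L$ unchanged. We call $f$ *reasonable* if $c_y\ge|c|/2$ in every column $(y,k)$. For $R=2$ this is the definition in [6].

**Pruning.** A *rule* assigns a label to every bucket. A set of rules is a *complete list* for $(K,R,m)$ if, on every instance with these parameters, one of its rules gives an optimal mapping.

**Benchmarks.** *Multicolored Clique* gives a graph with $q\ge2$ color classes of $N\ge2$ vertices each, and asks for a clique with one vertex of each color. The *Satisfiability Hypothesis* (SH) says that for no $\varepsilon>0$ can 3-SAT with $s$ clauses be solved in time $2^{O(s^{1-\varepsilon})}$.

**Theorem 2.1 (Main Theorem).** *There are absolute constants $\gamma>0$ and $c_0$ with the following properties.*

*(a) For all $K,R,m$, a complete list can be computed in time $B^{O(D)}$. Problem 2.1 can be solved exactly in time $B^{O(D)}\,\mathrm{poly}(n)$.*

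*Now let $KR\ge c_0$ and $m\ge5$. If $R\le8$, then $m\ge3$ suffices.*

*(b) Every complete list has $B^{\Omega(D)}$ rules.*

*(c) Multicolored Clique with $q\le\gamma D$ and $N\le B^\gamma$ reduces in time $B^{O(1)}$ to one instance of Problem 2.1 with parameters $(K,R,m)$.*

*In the instances used for (b) and (c), every item has exactly $m$ responses, and every optimal mapping is reasonable after renaming. If $K\ge8m$, the workers are individual.*

## 3 Filtering Problem

We begin with filtering, where the construction is shorter. It uses only labels 1 and 2, and we let it cover all $R\le8$. The algorithm and the tools of this section apply to every $R$.

### 3.1 Globally Optimal Algorithm

*Proof of Theorem 2.1(a).* View a bucket as a count vector $x$ indexed by votes, and let $\theta=(\theta_1,\dots,\theta_R)\in\mathbb R^D$. Consider the hyperplanes $\langle\theta_y-\theta_{y'},x\rangle=0$ for $y\ne y'$ and nonempty $x$. There are at most $R^2B\le B^3$ of them, so they define at most $(B^3+1)^D$ open cells. We list the cells by inserting the hyperplanes one at a time and testing each split by linear programming. Each cell determines a rule $x\mapsto\arg\max_y\langle\theta_y,x\rangle$.

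To see that this list is complete, take an optimal pair $(f,p)$. Set $\theta_y(a)=\ln p_y(a)$, replacing $-\infty$ by a sufficiently negative number. For each item, the labels maximizing $\langle\theta_y,M(I)\rangle$ are those maximizing its probability under $p$. A small perturbation of $\theta$ into an open cell creates no new maximizers. The rule of that cell is therefore optimal.

Finally, $e^{L(f)}$ is a rational number of $O(nm\log(nm))$ bits, so candidates can be compared exactly. ∎

### 3.2 Formalization

The hard part of Problem 2.1 is captured by an orientation problem. Let $H$ be a multigraph in which each edge $t$ has a head, a tail and an integer cost. An *orientation* gives every edge to one of its ends, and $\mathrm{load}(v)$ is the number of edges given to $v$. For a multiplier $\Gamma$, the *score* of an orientation is
$$\Psi=\sum_v\mathrm{load}(v)^2-\Gamma\sum_{t\text{ given to its head}}\mathrm{cost}(t).$$

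**Lemma 3.1 (Orientation).** *Let $\Gamma=40q$. From an instance of Multicolored Clique one can build in polynomial time an integer $\Psi_0$ and a tripartite $H$ with $4q$ nodes per part, $T=576q^2N^2$ edges and costs in $\{0,\dots,4N^2\}$, such that:*

1. *Every score is at most $\Psi_0$, and $\Psi_0$ is attained if and only if a clique exists.*
2. *From any orientation of score $\Psi_0$, a clique can be read off a subset $H^*$ of the edges. These edges, their ends, their costs and the way of reading depend only on $q$ and $N$.*

*Proof.* Put $\nu=4q$ and $J=2N^2$, so that $\Gamma=10\nu$.

**Step 1 (Skeleton).** The nodes are triples $(\pi,i,\sigma)$ with part $\pi\in\{1,2,3\}$, index $i\in\{1,\dots,2q\}$ and sign $\sigma=\pm1$. Join every two nodes in different parts by one *ordinary* edge. For $\pi\ne\pi'$, also join $(\pi,i,+)$ to $(\pi',i,-)$ by $2\nu$ *mirror* edges.

This skeleton is $6\nu$-regular and has $9\nu^2$ edges. Its Laplacian is $\Lambda_1+2\nu\Lambda_2$. Here $\Lambda_1$ belongs to the complete tripartite graph, and $\Lambda_2$ to a disjoint union of 6-cycles, one for each $i$.

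The vectors that are constant on each part form an invariant subspace of both matrices. On it their eigenvalues are at most $3\nu$ and $3$, so the Laplacian is at most $9\nu$. On the orthogonal complement, $\Lambda_1$ acts as $2\nu$. The largest eigenvalue of $\Lambda_2$ is $4$, attained by the vectors that alternate around each cycle, and these lie in that complement. Hence the largest eigenvalue of the Laplacian is $\Gamma$, with eigenspace
$$u(\pi,i,\sigma)=\sigma x_i,\qquad x\in\mathbb R^{2q}.\tag{1}$$

Choose the $+$ end as the head of each mirror edge, and the end in the lower-numbered part as the head of each ordinary edge. Let $\partial$ be the signed incidence matrix, so the Laplacian is $\partial\partial^\top$. For every vector $j$ indexed by skeleton edges,
$$\|\partial j\|^2\le\Gamma\|j\|^2.\tag{2}$$
Equality holds exactly when $j_e=u(\text{head of }e)-u(\text{tail of }e)$ for all $e$, with some $u$ of the form (1).

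**Step 2 (Allowed values).** For $i\le q$ let $\mathcal X_i=\{1,\dots,N\}$ and $\mathcal X_{q+i}=\{N,2N,\dots,N^2\}$. Each skeleton edge $e$ gets a set $E_e\subseteq\{-J,\dots,J\}$.

- A mirror edge of index $i$ gets $\{2x:x\in\mathcal X_i\}$.
- For $i,i'\le q$, the ordinary edge with head $(1,q+i',+)$ and tail $(2,i,+)$ gets all numbers $Nb-a$ such that vertex $a$ of color $i$ and vertex $b$ of color $i'$ are equal (if $i=i'$) or adjacent (if $i\ne i'$).
- Every other edge gets all of $\{-J,\dots,J\}$.

The number $Nb-a$ determines $a,b\in\{1,\dots,N\}$. So if $j\in\prod_eE_e$ attains equality in (2), then $x_i\in\mathcal X_i$, $x_{q+i}=Nx_i$, and $(x_1,\dots,x_q)$ is a clique. Conversely, every clique gives such a $j$.

**Step 3 (Costs).** Let $\psi_e(\tau)=\tau^2+\mathbf 1[\tau\notin E_e]$. Its second differences are nonnegative. Replace $e$ by $2J$ parallel edges with costs $\psi_e(\tau)-\psi_e(\tau-1)$ for $-J<\tau\le J$. These costs are nondecreasing in $\tau$ and have absolute value at most $2J$.

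Suppose that $J+j_e$ of these edges go to the head. They cost at least $\psi_e(j_e)-\psi_e(-J)$, with equality when the cheapest are chosen. Moreover $\mathrm{load}(v)=6\nu J+(\partial j)_v$, and the entries of $\partial j$ sum to zero. Put $\Psi_0=3\nu(6\nu J)^2+\Gamma\sum_e\psi_e(-J)$. The best score for a given $j$ is then
$$\Psi_0-\bigl(\Gamma\|j\|^2-\|\partial j\|^2\bigr)-\Gamma\cdot\#\{e:j_e\notin E_e\}.$$
Together with Step 2, this proves the first claim. For the second, let $H^*$ consist of the copies of the mirror edges, on which $j_e=2x_i$.

Finally, reverse each edge of negative cost and negate its cost. This shifts all scores by one known constant, which we add to $\Psi_0$. ∎

### 3.3 Construction

We need three tools, whose proofs are in Section 3.5.

**Base Items.** Fix a list of $m-1$ classes, possibly with repetitions, called *anchors*. The *base item* $(y,a)$ has one vote of rating $y$ from each anchor, together with the vote $a$. Our instances contain $b(y,a)$ copies of each base item and $T$ further *test items* with $m$ votes each. Let $X$ be the total number of base items $(y,a)$, counting copies, in which the rating of $a$ differs from $y$.

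**Lemma 3.2 (Pinning).** *Let $m\ge3$ and let $W$ exceed an absolute constant. Suppose that $R$ and $X+mT$ are at most $W^{1/20}$, that $nm\le W^{3/2}$, and that every $y$ has some $b(y,a)\ge W/2$. Then every optimal mapping, after renaming, gives label $y$ to all base items $(y,a)$.*

**Lemma 3.3 (Ruler).** *Let $A=\mathcal K\times Z$ be a set of $G\ge2$ votes. Suppose that $\ell\le m\le\alpha\ell$ and $KR\le\alpha G$ for positive integers $\ell,\alpha$. One can construct an integer $C$ with $B^{1/(18\alpha)}\le C\le B$ and weights $\mathrm{wt}:A\to\{0,\dots,C-1\}$ such that each of $0,\dots,C-1$ is the total weight of a multiset of exactly $\ell$ votes from $A$. If $|\mathcal K|\ge2\ell$, these votes can be taken from distinct classes.*

**Lemma 3.4 (Expansion).** *Let $c,\Delta\ge0$ and $c\neq0$, with $c_r\ge\mu>0$ whenever $\Delta_r>0$. With sums over these $r$, and up to an error of at most $|\Delta|^3/\mu^2$,*
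$$\varphi(c+\Delta)-\varphi(c)=\sum_r\Delta_r\ln\frac{c_r}{|c|}+\sum_r\frac{\Delta_r^2}{2c_r}-\frac{|\Delta|^2}{2|c|}.$$

**Scales.** Let $H$ come from Lemma 3.1, with $q\le\gamma D$, $N\le B^\gamma$ and $\gamma=10^{-5}$. All our rulers have $\alpha\le255$. For large $c_0$ we thus have $C>4N^2$, so the ruler can express every cost. Fix one multiset for each cost.

Let $P$ be the least even integer that is at least $\max\{P_0,2mT,2mK,\Gamma C,D\}$, where $P_0$ is a large absolute constant. Put
$$S=P^4,\qquad W=P^{200}.$$
All these numbers are $B^{O(1)}$.

**The Instance.** Take three disjoint groups of $\lfloor K/3\rfloor$ classes.

- The first supplies the anchors and one more class $k_0$. These are distinct if $K\ge8m$ and all equal otherwise.
- The second supplies a class $k_v$ for each of the $12q$ nodes $v$. There are enough classes, since $\lfloor K/3\rfloor\ge D/320$.
- The third, with $Z=\{2\}$, carries a ruler with $\ell=m-2$ and $\alpha=40$.

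Set $b(y,(k_0,y))=W$ for every $y$. Let $\mathrm{out}(v)$ be the number of edges with tail $v$, and put $\lambda_k=S\Gamma\,\mathrm{wt}(k,2)/2$. Define:

| Label $y$ and class $k$ | $b(y,(k,1))$ | $b(y,(k,2))$ |
|---|---|---|
| $y=1$, node class $k_v$ | $S/2+\mathrm{out}(v)$ | $S/2$ |
| $y=1$, ruler class | $S^2+P+\lambda_k$ | $S^2-\lambda_k$ |
| $y=2$, node or ruler class | $S^2$ | $S^2+P$ |

For $y\ge3$ and each node or ruler class $k$, set $b(y,(k,y))=S^2$. All other entries are zero.

An edge $t$ with head $v$ and tail $v'$ gives one test item. Its votes are $(k_v,1)$, $(k_{v'},2)$ and $\ell$ ruler votes of total weight $\mathrm{cost}(t)$. Its *head label* is 1 and its *tail label* is 2.

### 3.4 Proof of Correctness

Call a mapping *regular* if it gives label $y$ to each base item $(y,a)$ and gives each test item its head or tail label. Regular mappings correspond to orientations of $H$. We say that an instance *realizes* $H$ if:

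- every optimal mapping is regular after renaming; and
- every regular mapping $f$ is reasonable, and its score $\Psi$ satisfies
$$\bigl|2S\,(L(f)-L_0)-\Psi\bigr|\le\tfrac14\tag{3}$$
for an explicit constant $L_0$.

Scores are integers, so an optimal mapping then gives an orientation of maximum score.

**Theorem 3.1 (Filtering).** *The instance above realizes $H$.*

*Proof.* **Step 1 (Base items).** We have $X\le2KS^2\le P^9$ and $n\le PW$, so Lemma 3.2 applies.

**Step 2 (Test items).** Let $f$ be optimal. The test items contain at most $P$ votes in all. Under $\mathrm{Params}(f)$, each vote of a test item therefore has probability at least $1/3$ for label 1, and at most $P/S^2$ for any label $y\ge3$. Hence $f$ is regular.

**Step 3 (Node columns).** Let $f$ be regular. Write column $(1,k_v)$ as $(S/2,S/2)+(\Delta_1,\Delta_2)$. Here $\Delta_1$ is $\mathrm{out}(v)$ plus the number of edges with head $v$ that go to $v$. Also, $\Delta_2$ is the number of edges with tail $v$ that do not go to $v$. Thus $\Delta_1-\Delta_2=\mathrm{load}(v)$.

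By Lemma 3.4, each added vote contributes $-\ln2$ to first order. The second-order term is
$$\frac{\Delta_1^2+\Delta_2^2}{S}-\frac{(\Delta_1+\Delta_2)^2}{2S}=\frac{\mathrm{load}(v)^2}{2S}.$$

**Step 4 (Other columns).** A ruler vote $(k,2)$ on a test item labeled 1 has first-order contribution
$$\ln\frac{S^2-\lambda_k}{2S^2+P}=-\ln2-\frac{\Gamma\,\mathrm{wt}(k,2)}{2S}+O(P^2/S^2).$$
Each vote on a test item labeled 2 contributes $-\ln2+O(P/S^2)$. The second-order terms of these columns total $O(P^2/S^2)$.

**Step 5 (Summing).** Exactly $mT+T\le P$ votes were added in Steps 3 and 4, whatever the orientation. So the terms $-\ln2$ sum to a constant, and
$$L(f)=L_0+\frac{\Psi}{2S}+O(P^3/S^2).$$
Since $S=P^4$ and $P\ge P_0$, this gives (3).

The node columns for label 1 are reasonable because loads are nonnegative. The other columns that receive test votes are reasonable because of the surplus $P$ in the table. The remaining columns contain no wrong votes. ∎

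### 3.5 Proving the Tools

*Proof of Lemma 3.2.* Let $\omega(j)=(j+1)\ln(j+1)-j\ln j$. Adding a vote of rating $r$ to a column changes $\varphi$ by $\omega(c_r)-\omega(|c|)$. We have $0\le\omega(j)\le1+\ln(j+1)$ and $\omega'(j)\le1/j$. So an added vote costs at most $1+\ln(nm)$, and at most $\ln2$ if $c_r\ge|c|/2$.

Label each base item $(y,a)$ by $y$ and the test items arbitrarily. Build each column starting with the votes that agree with its label, which cost nothing. At most $X+mT$ votes remain. Hence an optimal $f$ has $L(f)\ge-W^{1/10}$.

Binary entropy at $x$ is at least $\min(x,1-x)$. It follows that $\varphi(c)\le-\min(c_y,|c|-c_y)$ for every column $c$ and rating $y$.

For each $y$, the mapping $f$ gives some label $z_y$ to at least $W/(2R)>W^{1/10}$ base items $(y,\cdot)$. For every anchor $k$, column $(z_y,k)$ then has at most $W^{1/10}$ votes of ratings other than $y$. So the $z_y$ are distinct, and we rename them to have $z_y=y$. Under $\mathrm{Params}(f)$, an anchor now gives any particular wrong rating with probability at most $2RW^{-9/10}\le W^{-4/5}$.

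Suppose a base item $(y,a)$ has a label other than $y$. Removing it raises $L$ by at least $(m-1)\frac45\ln W$, as one sees by keeping $p$ fixed. Reinserting it with label $y$ costs at most $(m-1)\ln2+1+\frac32\ln W$. Since $m\ge3$ and $W$ is large, $L$ has increased, a contradiction. ∎

*Proof of Lemma 3.3.* Let $\mu=\min(\ell,G)$, $\mu'=\max(\ell,G)$ and $F=\mu\ln(2\mu'/\mu)$. Then
$$\ln B\le\ln\binom{\alpha\mu+\alpha\mu'}{\alpha\mu}\le\alpha\mu\ln\frac{2e\mu'}{\mu}\le3\alpha F.$$
It suffices to achieve $\ln C\ge F/6$. Votes not mentioned below get weight zero.

Suppose $G\ge2\ell$. Form $\ell$ disjoint blocks of $g$ votes each. If $|\mathcal K|\ge2\ell$, let each block consist of $\lfloor|\mathcal K|/\ell\rfloor$ whole classes; otherwise take $g=\lfloor G/\ell\rfloor$. In both cases $g\ge\max(2,G/(2\ell))$, so $g^3\ge2G/\ell$. Give block $i=0,\dots,\ell-1$ the weights $0,g^i,\dots,(g-1)g^i$. Taking one vote from each block yields $C=g^\ell$ and $\ln C\ge F/3$.

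Suppose $G<2\ell$. Put $d=\lfloor G/2\rfloor\ge\mu/3$ and $g=\lfloor\ell/d\rfloor+1$. Then $g\ge\max(2,\ell/G)$, so $g^2\ge2\mu'/\mu$. Give $d$ votes the weights $1,g,\dots,g^{d-1}$. Use each at most $g-1$ times, and pad to length $\ell$ with a vote of weight zero. This yields $C=g^d$ and $\ln C\ge F/6$.

In both cases $C\le B$, since distinct totals come from distinct buckets. ∎

*Proof of Lemma 3.4.* Write $\varphi(c)=\sum_rc_r\ln c_r-|c|\ln|c|$. Apply Taylor's theorem to each term, using $|(x\ln x)'''|=x^{-2}$. ∎

## 4 Rating Problem

Now let $R\ge9$. There may be only one worker class, and we must use a constant fraction of all $KR^2$ probabilities. Each node will be represented by one rare kind of mistake.

### 4.1 Construction

**Groups.** Choose nine disjoint sets of ratings $Y_i,Z_i,Z_i'$ for $i=1,2,3$, each of size $\lfloor R/9\rfloor\ge R/17$. Put $Y=Y_1\cup Y_2\cup Y_3$.

If $K\ge8m$, choose eight disjoint groups of $\lfloor K/8\rfloor\ge K/15$ classes. Six are called $\mathcal K_i,\mathcal K_i'$. The other two supply distinct anchors and distinct *pointer* classes. If $K<8m$, let every $\mathcal K_i$ and $\mathcal K'_i$ contain all classes, and let all anchors and pointer classes be class 1. Put
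$$\ell=\Bigl\lfloor\frac{m-2}{3}\Bigr\rfloor,\qquad h=\Bigl\lfloor\frac{m-2-\ell}{2}\Bigr\rfloor.$$
For $m\ge5$ we have $1\le\ell\le h$, $m\le7\ell$ and $m\le6h$.

Let $A_i=\mathcal K_i\times Z_i$ and $A_i'=\mathcal K_i'\times Z_i'$. Place a ruler of length $\ell$ on each $A_i'$, with $\alpha=255$. Identify the nodes in part $i$ of $H$ with distinct pairs $(y,a)\in Y_i\times A_i$. There are at least $D/4335\ge4q$ such pairs. Keep the scales $P,S,W$ of Section 3.3.

**Base Items.** For $y\in Y_i$ and a vote $a$ whose rating is not $y$, set
$$b(y,a)=\begin{cases}S&\text{if }a\in A_i,\\ S^2-S\Gamma\,\mathrm{wt}(a)/2&\text{if }a\in A_i',\\ S^2&\text{otherwise.}\end{cases}$$
For $y\notin Y$, these entries are zero. In every case choose $b(y,(k,y))$ so that $\sum_rb(y,(k,r))=W$. If $K\ge8m$, omit all entries $b(y,a)$ in which $a$ belongs to an anchor class.

**Test Items.** Let edge $t$ have head $(y,a)$ in part $i$ and tail $(y',a')$ in part $i'$. Its test item has head label $y$, tail label $y'$, and the following votes:

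- the votes $a$ and $a'$;
- $\ell$ votes from $A_i'$ of total weight $\mathrm{cost}(t)$;
- $h$ votes of rating $y$ and $h$ of rating $y'$, from pointer classes;
- one vote of weight zero from $A'_{i'}$, if needed to reach $m$ votes.

When $K\ge8m$, all these votes come from distinct classes.

### 4.2 Proof of Correctness

**Theorem 4.1 (Rating).** *This instance realizes $H$.*

*Proof.* **Step 1 (Base items).** We have $X\le DS^2\le P^9$ and $n\le PW$, so Lemma 3.2 applies. Consider the columns formed by the base items alone, for a class $k$ that occurs in test items. Column $(y,k)$ has a total $V_k$ that does not depend on $y$, with $W\le V_k\le mKW$. Its entries at ratings $r\neq y$ are $b(y,(k,r))$. All pointer classes have the same $V_k$.

**Step 2 (Test items).** Let $f$ be optimal, and consider the probability of a test item under $\mathrm{Params}(f)$.

- For its head label $y$, the $h$ votes of rating $y$ each have probability at least $1/2$. The others each have probability at least $S/(PW)$. The product is at least $(P^2/W)^{m-h}$.
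- For a label in $Y\setminus\{y,y'\}$, all votes are wrong. The product is at most $(P^9/W)^m$. This is less than $W^{-(m-h)}$, because $m\le6h$.
- For a label outside $Y$, at most $\ell\le h$ votes are right, since the sets $Z_i,Z_i'$ are disjoint. Each wrong vote has probability at most $P/W$. The product is at most $(P/W)^{m-h}$.

So the head label beats every label other than $y$ and $y'$, and $f$ is regular.

**Step 3 (Likelihood).** Let $f$ be regular. Apply Lemma 3.4 to the base columns, with the test votes as increments.

Under either of its two labels, a test item has $h$ right votes. Each contributes $O(RS^2/W)$ to first order. Its $m-h$ wrong votes contribute the same sum of terms $-\ln V_k$ under both labels.

It remains to compare the base counts of the wrong votes. Under the tail label, $a'$ has count $S$ and the others have count $S^2$. Under the head label, $a$ has count $S$, each vote $a''$ from $A_i'$ has count $S^2(1-\Gamma\,\mathrm{wt}(a'')/(2S))$, and the others have count $S^2$. Choosing the head label instead of the tail label therefore changes the first-order term by
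$$-\frac{\Gamma\,\mathrm{cost}(t)}{2S}+O(mP^2/S^2).$$

The entry of node $v=(y,a)$ has base count $S$ and grows by exactly $\mathrm{load}(v)$. Every other entry that grows, and every column total, is at least $S^2/2$. The second-order terms thus sum to $\sum_v\mathrm{load}(v)^2/(2S)+O(P^2/S^2)$. The remainders total at most $P^3/S^2$.

Hence $L(f)=L_0+\Psi/(2S)+O(P^3/S^2)$, which gives (3). The fraction of wrong votes in any column is at most $(RS^2+P)/W$, so $f$ is reasonable. ∎

### 4.3 The Complexity of Global Optimality

*Proof of Theorem 2.1(b) and (c).* Part (c) follows from Lemma 3.1 and Theorems 3.1 and 4.1. Given an optimal mapping, read off its orientation and compare the score with $\Psi_0$.

For (b), take $q=\lfloor\gamma D\rfloor$ and $N=\lfloor B^\gamma\rfloor$. Consider the $N^q$ graphs whose edges form a single multicolored clique, and build the instance for each.

The base items with at least $W/2$ copies occupy the same buckets in all these instances. So do the test items of $H^*$. If a rule is optimal for one instance, its values on the former buckets determine the renaming. Its values on the latter then determine the clique. No rule is optimal for two of the instances, so a complete list has at least $N^q=B^{\Omega(D)}$ rules. ∎

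**Corollary 4.1.** *The first two rows of Table 1 hold. Moreover, Problem 2.1 is W[1]-hard with parameter $R$ when $K=1$, and with parameter $K$ when $R=2$.*

*Proof.* The upper bounds follow from Theorem 2.1(a), since $m\le w$ for individual workers.

For the lower bounds, split a 3-CNF formula with $s$ clauses into $q$ groups of at most $\lceil s/q\rceil$ clauses. The vertices of color $i$ are the satisfying assignments to the variables of group $i$. Consistent assignments are adjacent. After padding with isolated vertices, this is an equivalent clique instance with $N=8^{\lceil s/q\rceil}$.

For filtering, take $q=\lceil\sqrt s\,\rceil$ and $m=\lfloor w/8\rfloor$. Then $D=4w$ and $B=2^{\Theta(w)}$, so Theorem 2.1(c) applies with $w=O(\sqrt s)$ and $n=2^{O(\sqrt s)}$. For rating, take $q=s$ and $R=O(\sqrt s)$. In either case an excluded algorithm, with $\varepsilon\le1$, would solve 3-SAT in time $2^{O(s^{1-\varepsilon/2})}$.

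For W[1]-hardness, choose $R=O(\sqrt q)$ or $K=O(q)$ so that $\gamma D\ge q$ and $KR\ge c_0$. Then take the least $m\ge5$ with $B^\gamma\ge N$. Increasing $m$ by one multiplies $B$ by at most $KR+1$, so $B$ is polynomial in $q$ and $N$. ∎

### 4.4 Three Responses and Dominance

The introductory example of [6] has identical workers and three responses per item. Two difficulties arise already in that setting. Since $K=1$, we identify votes with ratings.

**Theorem 4.2 (Three Responses).** *Problem 2.1 is NP-hard for $K=1$ and $m=3$, with $R$ part of the input.*

*Proof.* Take a cubic graph with vertex set $Y=\{1,\dots,R-1\}$ and $T$ edges. Let $P=\max(P_0,6T,R^2)$, $S=P^4$ and $W=P^{200}$. For distinct $y,y'\in Y$ set $b(y,R)=S$, $b(y,y')=S^2$ and $b(R,y)=0$. For every label $y$, choose $b(y,y)$ so that $\sum_rb(y,r)=W$. The edge $yy'$ gives the test item $\{y,y',R\}$.

The three steps in the proof of Theorem 4.1 apply with $h=1$, no ruler, and the single vote $R$ serving as both $a$ and $a'$. An optimal mapping therefore maximizes $\sum_v\mathrm{load}(v)^2$.

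The loads have a fixed sum. Also, $(d-1)(d-2)$ equals 2 for $d\in\{0,3\}$ and 0 for $d\in\{1,2\}$. So the mapping maximizes the number of vertices of load 0 or 3. These vertices form two disjoint independent sets, and any two disjoint independent sets can be given these loads. We have thus found a largest induced bipartite subgraph.

In a cubic graph, the number of vertices outside such a subgraph equals the least number of uncut edges of a bipartition. In one direction, delete an end of each uncut edge. In the other, return the deleted vertices one at a time, each to a side holding at most one of its neighbors. Max-Cut is NP-hard on cubic graphs [22], which completes the proof. ∎

In [6], a bucket *dominates* another if it arises from it by raising ratings. A mapping is *dominance-consistent* if it is constant on buckets and monotone in this order. The arXiv version of [6] asserts that searching these mappings finds the best reasonable mapping for rating, but does not define reasonableness for $R>2$. The assertion fails under any definition that admits the nearly perfect workers below.

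**Theorem 4.3 (Dominance).** *For $K=1$ and $R=m=3$, there are instances with no dominance-consistent optimal mapping. At the optimum, workers have arbitrarily small error rates, and larger errors are rarer than smaller ones.*

*Proof.* Let $b(y,y)=W$ for each $y$, and let
$$b(1,2)=b(3,2)=20,\qquad b(1,3)=b(3,1)=10,\qquad b(2,1)=b(2,3)=1.$$
Add the test item $\{1,2,3\}$. For large $W$, Lemma 3.2 shows that every optimal mapping, after renaming, gives label 2 to both $\{1,2,2\}$ and $\{2,2,3\}$. It also gives the stated error rates.

The test item has probability at most $(2/(3W))^2$ for label 2, and at least $\frac12\cdot200/(4W)^2$ for label 1. So it does not get label 2. But it lies between $\{1,2,2\}$ and $\{2,2,3\}$ in the dominance order. Under any naming of the labels, a consistent mapping would have to give it their common label. ∎

## 5 Extensions

The EM algorithm of [7] sums over the labels instead of maximizing over them. With a prior $\pi$ on labels, its objective is the *marginal* log-likelihood
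$$Q(\pi,p)=\sum_I\ln F_I(\pi,p),\qquad F_I(\pi,p)=\sum_y\pi_y\prod_{a\in M(I)}p_y(a).$$
Algebraic methods have been developed to maximize it in small models [1]. Although it ranges over a continuum, $Q$ turns out to be the easier objective.

### 5.1 A Faster Algorithm for the Marginal Likelihood

We combine piecewise Taylor approximation with a theorem of Renegar [18]. It states that a system of $k$ polynomial equations and inequalities of degree at most $e\ge2$ in $v$ real variables can be tested for feasibility in time $(ke)^{O(v)}$ times a polynomial in the coefficient length.

**Theorem 5.1 (Marginal Likelihood).** *For rational $0<\delta\le1$, a pair $(\pi,p)$ with $Q(\pi,p)\ge\max Q-\delta$ can be found in time*
$$\bigl(m\log_2(2nmR/\delta)\bigr)^{O(D)}\,\mathrm{poly}(n).$$

*Proof.* We may assume that $1/\delta$ is a power of two. The vector $\theta=(\pi,p)$ has $d\le2D$ coordinates and ranges over a product $\Theta$ of simplices. Each $F_I$ has nonnegative coefficients and degree at most $m+1$.

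**Step 1 (Avoiding zero).** Put $\eta=\delta/(8n(m+1))$. Replacing every $\theta_i$ by $(1-\eta)\theta_i+\eta/R$ stays in $\Theta$ and lowers $Q$ by at most $\delta/4$. We may therefore restrict all coordinates to $[\eta/R,1]$.

**Step 2 (Boxes).** Cover this range by $O(m\log(R/\eta))$ intervals whose endpoints have ratio $1+1/(4(m+1))$. Consider any product of $d$ such intervals, with lower corner $\theta^\circ$. Throughout this box,
$$\xi_I(\theta):=F_I(\theta)/F_I(\theta^\circ)-1\in[0,e^{1/4}-1]\subset[0,\tfrac12].$$

**Step 3 (Polynomials).** We have $\ln F_I=\ln F_I(\theta^\circ)+\ln(1+\xi_I)$. Round the constant to within $\delta/(16n)$, and truncate the logarithmic series after $\lceil\log_2(16n/\delta)\rceil$ terms. Summing over the items gives one rational polynomial $\widetilde Q$ of degree $O(m\log(2n/\delta))$. It is within $\delta/8$ of $Q$ on the box.

**Step 4 (Search).** Express each constraint $\alpha_i\le\theta_i\le\beta_i$ as $(\theta_i-\alpha_i)(\beta_i-\theta_i)=z_i^2$ with a new variable $z_i$. By summing squares, combine these equations and those of $\Theta$ into one equation of degree four. Whether the box contains a point of $\Theta$ with $\widetilde Q\ge\lambda$ is now a system of two constraints in $2d$ variables. Renegar's theorem decides it within the stated time.

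Use binary search to find the largest feasible $\lambda$ over all boxes, to within $\delta/8$. Bisect the winning box, keeping $\lambda$ feasible, until the endpoints of each side have ratio at most $1+\eta$. Then $Q$ varies by at most $\delta/8$ on it. Return any rational point of $\Theta$ in this box, found by linear programming.

We lose $\delta/4$ in Step 1. We lose at most $\delta/8$ in each of the two passages between $Q$ and $\widetilde Q$, in the binary search, and in the final choice. The total is less than $\delta$. ∎

For filtering with $w$ individual workers, take $\delta=2^{-w}/n$. Since $(\ln n)^w\le w!\,n$, the running time is $2^{O(w\log w)}\,\mathrm{poly}(n)$.

Allowing an additive error does not explain this saving. Repeat every item of our hard instances $16S$ times, which multiplies $\max L$ by $16S$. By (3), even an estimate of the new maximum to within 1 determines the best score, and so decides the clique instance.

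### 5.2 A Matching Lower Bound

**Theorem 5.2.** *Assume SH and let $\varepsilon>0$. For filtering with $w$ individual workers, $\max Q$ cannot be computed to within 1 in time $2^{O(w^{1-\varepsilon})}\,\mathrm{poly}(n)$.*

*Proof.* Dinur's quasi-linear PCP theorem [8] and the linear-size gap reductions of [17] give a constant $\varepsilon_0>0$ and a polynomial-time reduction of the following form. A 3-CNF formula with $s$ clauses becomes a number $U$ and a multigraph with $|E|=s\,\mathrm{polylog}(s)$ edges and no isolated vertices. The least number of uncut edges is at most $U$ if the formula is satisfiable, and at least $U+\varepsilon_0|E|$ otherwise.

Create one item for each vertex. For each edge $uv$, create $t=\lceil3/\varepsilon_0\rceil$ workers who rate $u$ as 1 and $v$ as 2. Then $L(f)$ equals $-2t\ln2$ times the number of edges left uncut by $f$.

An average is at most a maximum, and the uniform prior loses at most a factor of two per item. Hence
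$$\max L-n\ln2\le\max Q\le\max L.$$
As $n\le2|E|$, the ranges of $\max Q$ in the two cases are separated by at least $4|E|\ln2>2$. The instance has $w=s\,\mathrm{polylog}(s)$ workers, so the stated algorithm would contradict SH. ∎

## 6 Conclusions

For $m\ge5$ and large $KR$, the smallest complete list for the maximum likelihood problem of [6] has $B^{\Theta(D)}$ rules. An algorithm that improved substantially on searching it would also speed up Multicolored Clique. The difficulty persists with identical, nearly perfect workers. With $w$ individual workers, the choice of objective matters: under SH, the exponent is essentially quadratic in $w$ when labels are maximized over, and essentially linear when they are summed out.

These are worst-case results with unoptimized constants, and the hard instances depend on carefully placed near-ties. We leave open whether the quadratic exponent persists for filtering when every worker rates every item, and whether the logarithm in the exponent for the marginal likelihood can be removed.
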